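# Greatest Matrices in the Majorization Ordering via Euclid's Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider the nonnegative $K\times L$ matrices with a given total and with upper bounds on the row and column sums. We show that this set has a greatest element in the majorization ordering of the entries if, apart from at most one row or column, the row bounds are equal and the column bounds are equal. A greedy rule produces this element. For constant row sums and constant column sums it is unique up to permutations, and its entries are proportional to the remainders in Euclid's algorithm for $K$ and $L$. This gives explicit formulas for the minimum entropy of a coupling of two uniform distributions, and for the least mean delay of a stable equiloaded output-queued switch with Bernoulli traffic. A greatest element can fail to exist with two exceptional lines or with three uniform margins, and deciding its existence for general bounds is NP-hard.**

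***Index Terms*—Crossbar switches, Euclidean algorithm, majorization, minimum-entropy coupling, transportation polytopes.**

## I. Introduction

When a set has a greatest element in the majorization ordering, every Schur-convex function is maximized over the set at that one point [12]. Kim and Makowski [7] found the greatest and least elements of

$$\mathcal B(\mathbf p;c)\equiv\Big\{\mathbf x\in\mathbb R^K:\ 0\le x_k\le p_k,\ \sum_k x_k=c\Big\}$$

and deduced the best and worst ways of feeding one output of a crossbar switch. Their best routing concentrates the load of that output on as few inputs as possible. However, the outputs compete for the same inputs, and in general they cannot all be fed in this way. We ask whether the switch as a whole still has a most concentrated traffic pattern.

A *line* of a matrix is a row or a column. Given positive row capacities $\mathbf a=(a_1,\dots,a_K)$ and column capacities $\mathbf b=(b_1,\dots,b_L)$, set

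$$\mathcal T(\mathbf a,\mathbf b;c)\equiv\Big\{\mathbf X\in\mathbb R_+^{K\times L}:\ \sum_\ell x_{k\ell}\le a_k,\ \ \sum_k x_{k\ell}\le b_\ell,\ \ \sum_{k,\ell}x_{k\ell}=c\Big\}$$

where

$$0<c\le c^*\equiv\min\Big(\sum_k a_k,\ \sum_\ell b_\ell\Big).\tag{1}$$

We look for elements $\mathbf X^-$ and $\mathbf X^+$ of this set such that

$$\mathbf X^-\prec\mathbf X\prec\mathbf X^+,\qquad \mathbf X\in\mathcal T(\mathbf a,\mathbf b;c),\tag{2}$$

matrices being compared as vectors with $KL$ components. In Section II we construct both under the following condition.

**(H)** Either $\min(K,L)=1$, or at most one line can be deleted so that the remaining rows have a common capacity and the remaining columns have a common capacity.

The two common capacities are arbitrary, as is that of the exceptional line. The case $L=1$ is the problem of [7]. The least element reduces easily to that case, and the work lies in the greatest element. We also show that (H) cannot be relaxed to allow two exceptional lines. The switch is treated in Sections III and IV.

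Joe [5] studied maximal and minimal matrices with given margins under majorization. A maximal matrix need not be greatest, so different objectives generally have different solutions. Lerman and Peter [10] gave an algorithm for maximizing the sum of squares. Minimizing the entropy is the minimum-entropy coupling problem, which is NP-hard [9], [14]. It can be approximated within one bit [1], and Compton *et al.* [2] showed that the greedy rule of Kocaoglu *et al.* [8] comes within $(\log_2e)/e\approx0.53$ bits of the optimum. Our matrix $\mathbf X^+$ is produced by that same rule. Under (H) the rule is therefore exactly optimal, for every Schur-concave cost at once.

The closest earlier results are those of Loukaki [11] and of Etkind and Lev [3]. They showed that a nonnegative $K\times L$ matrix with constant positive row sums and constant column sums has at least $K+L-\gcd(K,L)$ nonzero entries. Among the arrays attaining this number, they constructed one from Euclid's algorithm. We show that this array majorizes every matrix with the same margins, and that up to permutations no other array does. The support bound is then one of the resulting inequalities.

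As for notation, $S_j(\mathbf X)$ is the sum of the $j$ largest entries of $\mathbf X$. For arrays with the same total, $\mathbf X\prec\mathbf Y$ means that $S_j(\mathbf X)\le S_j(\mathbf Y)$ for all $j$. This implies $\sum f(x_{k\ell})\le\sum f(y_{k\ell})$ for convex $f$. If $f$ is strictly convex, equality forces the two arrays to have the same entries, counted with multiplicity [12, Ch. 3]. We write $[x]^+=\max(x,0)$.

## II. The Main Results

The greedy rule starts from the zero matrix. It selects a row and a column of largest residual capacity, writes the smaller of the two residuals at their intersection, and subtracts that amount from both. Each step exhausts a line, so no position is used twice. When run until the total is $c^*$, the rule produces positive entries $g_1\ge g_2\ge\cdots$, whose values do not depend on how ties are broken. Let $\mathbf X^+$ be the matrix obtained by stopping when the total reaches $c$, the last entry being reduced if necessary. It belongs to $\mathcal T(\mathbf a,\mathbf b;c)$.

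*Theorem 1:* Assume (1) and (H).

1) Every $\mathbf X$ in $\mathcal T(\mathbf a,\mathbf b;c)$ satisfies $\mathbf X\prec\mathbf X^+$.

2) Transposing if necessary, suppose $b_1=\cdots=b_L$, and choose $\eta$ with $\sum_k\min(a_k,\eta)=c$. The matrix $\mathbf X^-$ with entries $\min(a_k,\eta)/L$ is a least element of $\mathcal T(\mathbf a,\mathbf b;c)$.

The idea behind Claim 1 is that a few entries can carry most of the total only if the lines split into many groups, each with nearly equal row and column capacity. We show that a best such grouping can be chosen to keep together the lines which the greedy rule joins first.

We encode the capacities as the signed list

$$\mathbf w=(a_1,\dots,a_K,-b_1,\dots,-b_L).\tag{3}$$

For any real list $\mathbf w=(w_1,\dots,w_n)$ with components of both signs, put

$$\theta(\mathbf w)\equiv\min\big(\max_i w_i,\ -\min_i w_i\big).$$

A greedy step outputs $\theta(\mathbf w)$ and replaces a largest and a smallest component by their sum. The process ends when one sign is absent. Denote its outputs by $g_i(\mathbf w)$, and set $G_\tau(\mathbf w)\equiv\sum_i[g_i(\mathbf w)-\tau]^+$ for $\tau>0$.

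For a set $C$ of indexes, write $w(C)=\sum_{i\in C}w_i$ and $w^\pm(C)=\sum_{i\in C}[\pm w_i]^+$. The *value* of a partition $\Pi$ of $\{1,\dots,n\}$ into nonempty blocks is

$$V_\tau(\Pi)\equiv\sum_{C\in\Pi}\Big(\min\big(w^+(C),w^-(C)\big)-\tau(|C|-1)\Big).\tag{4}$$

Equivalently,

$$V_\tau(\Pi)=\frac12\sum_{i=1}^n|w_i|-\tau n+\tau|\Pi|-\frac12\sum_{C\in\Pi}|w(C)|.\tag{5}$$

Let $F_\tau(\mathbf w)$ be the largest value, and call a partition *optimal* if it attains it. Neither $F_\tau$ nor $G_\tau$ changes when $\mathbf w$ is permuted or negated.

The first lemma counts edges in connected components, a standard device for such problems (compare [2], [3], [11]).

*Lemma 1:* With $\mathbf w$ given by (3), every $\mathbf X$ in $\mathcal T(\mathbf a,\mathbf b;c)$ satisfies $\sum_{k,\ell}[x_{k\ell}-\tau]^+\le F_\tau(\mathbf w)$ for all $\tau>0$.

*Proof:* Join row $k$ to column $\ell$ by an edge when $x_{k\ell}>\tau$, and partition the lines into connected components. A component $C$ has at least $|C|-1$ edges, and the entries on these edges add up to at most $\min(w^+(C),w^-(C))$. Now sum over the components and use (4). □

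*Lemma 2:* Suppose that $\mathbf w$ has components of both signs, and that all its negative components, or all its positive components, are equal. If $0<\tau\le\theta(\mathbf w)$, then some optimal partition has a largest and a smallest component in the same block.

*Proof:* By symmetry we may assume that the negative components are equal. Take an optimal partition, and let $C$ be the block containing a largest component $w_i$. If $C$ contains a negative component we are done. Otherwise choose a block $C'$ that contains one.

If $C'$ also contains a positive component $w_j$, exchange $i$ and $j$. Then $w(C)$ decreases by $w_i-w_j\ge0$ and stays nonnegative, while $|w(C')|$ increases by at most that amount. By (5) the value does not decrease.

If $C'$ has no positive component, then $w(C)\ge\theta(\mathbf w)$ and $w(C')\le-\theta(\mathbf w)$. Merging the two blocks increases the value by at least $\theta(\mathbf w)-\tau\ge0$.

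In both cases we obtain an optimal partition of the required kind. □

*Lemma 3:* Let $\mathbf w$ consist of $p\ge1$ components equal to $\alpha>0$, of $q\ge1$ components equal to $-\beta<0$, of any number of zeros, and of at most one further component $\gamma$, with $-\beta<\gamma<\alpha$. If $0<\tau\le\min(\alpha,\beta)$, then for some optimal partition there are $\min(p,q)$ disjoint pairs $(\alpha,-\beta)$, each lying within a block.

*Proof:* By symmetry we may assume $\alpha\ge\beta$. Let $p_C$ and $q_C$ count the components equal to $\alpha$ and to $-\beta$ in a block $C$. Among the optimal partitions choose one that maximizes

$$N\equiv\sum_C\min(p_C,q_C),$$

and suppose that $N<\min(p,q)$. Since $N<p$, some block $C$ has $p_C>q_C$. Since $N<q$, another block $C'$ has $q_{C'}>p_{C'}$. Pick $j\in C'$ with $w_j=-\beta$, and note that

$$p_C\,\alpha-q_C\,\beta\ge\beta.\tag{6}$$

Suppose first that $C$ contains $\gamma$ and that $\gamma<0$. Then $w(C)\ge\beta+\gamma>0$ by (6). Exchange $\gamma$ with $w_j$. This lowers $|w(C)|$ by $\beta+\gamma$ and raises $|w(C')|$ by at most $\beta+\gamma$.

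In every other case (6) gives $w(C)\ge\beta$. Move $j$ from $C'$ to $C$, which lowers $|w(C)|$ by $\beta$. If $C'\ne\{j\}$, then $|w(C')|$ rises by at most $\beta$. If $C'=\{j\}$, this block disappears, and the value increases by $\beta-\tau\ge0$.

By (5), the new partition is optimal in all cases. The number $\min(p_C,q_C)$ has increased by one and $\min(p_{C'},q_{C'})$ is unchanged. This contradicts the maximality of $N$. □

*Proof of Theorem 1—Claim 1:* Call a list *regular* if it has at least one of these properties:

(a) it has at most one positive component, or at most one negative component;

(b) after deletion of at most one component, its positive components are all equal and its negative components are all equal.

Under (H) the list (3) is regular. We show by induction on the length that every regular list satisfies

$$F_\tau(\mathbf w)\le G_\tau(\mathbf w),\qquad\tau>0.\tag{7}$$

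If one sign is absent, every term of (4) is nonpositive and (7) holds. Otherwise write $\theta=\theta(\mathbf w)$. All components of one of the two signs have absolute value at most $\theta$. Hence every block satisfies $\min(w^+(C),w^-(C))\le\theta(|C|-1)$, and (7) holds for $\tau\ge\theta$.

Now let $\tau<\theta$. We find $m\ge1$ disjoint pairs, each consisting of a largest and a smallest component, with three properties:

- some optimal partition separates none of the pairs;
- replacing each pair by its sum gives the list $\mathbf w'$ reached after $m$ greedy steps, each of which outputs $\theta$;
- the list $\mathbf w'$ is regular.

If (a) holds, Lemma 2 supplies one pair, and $\mathbf w'$ again satisfies (a).

If (a) fails, then by (b) the list consists of $p\ge1$ components $\alpha>0$, of $q\ge1$ components $-\beta<0$, of zeros, and of at most one further component $\gamma\notin\{\alpha,-\beta,0\}$. There are two possibilities.

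First, suppose that $\gamma>\alpha$ or $\gamma<-\beta$. The components of sign opposite to $\gamma$ are all equal, so Lemma 2 supplies one pair. This pair contains $\gamma$. Its sum is therefore the only possible exception in $\mathbf w'$, and $\mathbf w'$ satisfies (b).

Second, suppose that $\gamma$ is absent or that $-\beta<\gamma<\alpha$. Lemma 3 supplies $m=\min(p,q)$ pairs. Because $-\beta<\alpha-\beta<\alpha$, each of the first $m$ greedy steps joins an $\alpha$ to a $-\beta$. Apart from $\gamma$ and zeros, $\mathbf w'$ takes at most two values, namely $\alpha-\beta$ and one of $\alpha,-\beta$. If two values occur and have the same sign, only $\gamma$ can have the other sign, and (a) holds. Otherwise (b) holds.

In every case, the optimal partition induces a partition of $\mathbf w'$ with the same number of blocks and the same block sums. Passing from $\mathbf w$ to $\mathbf w'$ lowers $\sum_i|w_i|$ by $2m\theta$ and $n$ by $m$. From (5) and the induction hypothesis,

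$$F_\tau(\mathbf w)\le m(\theta-\tau)+F_\tau(\mathbf w')\le m(\theta-\tau)+G_\tau(\mathbf w')=G_\tau(\mathbf w),$$

which proves (7).

Finally, let $\mathbf X\in\mathcal T(\mathbf a,\mathbf b;c)$, and let $j$ be at most the number of greedy entries. Lemma 1 and (7) with $\tau=g_j$ give

$$S_j(\mathbf X)\le jg_j+\sum_{k,\ell}[x_{k\ell}-g_j]^+\le jg_j+\sum_i[g_i-g_j]^+=g_1+\cdots+g_j.$$

Thus $S_j(\mathbf X)\le\min(c,g_1+\cdots+g_j)=S_j(\mathbf X^+)$. For larger $j$ we have $S_j(\mathbf X^+)=c$.

*Claim 2:* The columns of $\mathbf X^-$ sum to $c/L\le b_1$, so $\mathbf X^-$ is feasible. The row sums of a feasible $\mathbf X$ form a vector $\mathbf y\in\mathcal B(\mathbf a;c)$. Averaging within rows shows that $\mathbf X$ majorizes the matrix whose columns all equal $\mathbf y/L$. By [7, Theorem 3], the vector $(\min(a_k,\eta))_k$ is the least element of $\mathcal B(\mathbf a;c)$; when $c=\sum_ka_k$ it is the only element. The claim follows because majorization is preserved by concatenation. □

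We now make the greatest element explicit for uniform margins. Let $\mathcal M(K,L)$ be the set of nonnegative $K\times L$ matrices with row sums $L$ and column sums $K$. The Euclidean array of [3], [11] can be defined by

$$\mathbf E(K,L)\equiv\begin{cases}\big[\,K\mathbf I_K\ \big|\ \mathbf E(K,L-K)\,\big],&K\le L,\\[2pt] \mathbf E(L,K)^T,&K>L\ge1,\end{cases}\tag{8}$$

with $\mathbf E(K,0)$ empty. Put $d_0=\max(K,L)$, $d_1=\min(K,L)$ and $d_{i+1}=d_{i-1}\bmod d_i$, ending with $d_h=\gcd(K,L)$ and $d_{h+1}=0$.

*Theorem 2:* Let $K$ and $L$ be positive integers.

1) The array $\mathbf E(K,L)$ is a greatest element of $\mathcal M(K,L)$. Its nonzero entries are $d_1,\dots,d_h$, and $d_i$ occurs $d_{i-1}-d_{i+1}$ times.

2) Every element of $\mathcal M(K,L)$ with these entries, and hence every greatest element, is obtained from $\mathbf E(K,L)$ by permuting rows and columns.

*Proof—Claim 1:* We may assume $K\le L$. With suitable tie-breaking, the first $K$ greedy steps produce $K\mathbf I_K$. They leave $K$ rows of residual $L-K$ and $L-K$ columns of residual $K$. The greedy rule thus follows (8), and Theorem 1 applies. Using (8) $\lfloor L/K\rfloor$ times gives $d_0-d_2$ entries equal to $d_1$, followed by $\mathbf E(K,d_2)$. The list of entries follows by induction.

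*Claim 2:* Again let $K\le L$. Such a matrix has $K\lfloor L/K\rfloor$ entries equal to $K$, and each of them fills its column. A row can hold at most $\lfloor L/K\rfloor$ of them, so every row holds exactly that many. Deleting their columns leaves either nothing or an element of $\mathcal M(K,d_2)$ with the entries of $\mathbf E(K,d_2)$. By induction it can be permuted into $\mathbf E(K,d_2)$. The deleted columns can then be ordered to form copies of $K\mathbf I_K$. □

Entropy is Schur-concave, so the least entropy of a coupling of the uniform distributions on $K$ and $L$ points is

$$H_{\min}(K,L)=\sum_{i=1}^h(d_{i-1}-d_{i+1})\,\frac{d_i}{KL}\,\log\frac{KL}{d_i}.\tag{9}$$

The same coupling minimizes every Rényi entropy of order in $[0,\infty]$. Order zero gives the support size $d_0+d_1-d_h=K+L-\gcd(K,L)$.

For example,

$$\mathbf E(5,8)=\begin{pmatrix}5&0&0&0&0&3&0&0\\0&5&0&0&0&0&3&0\\0&0&5&0&0&0&0&3\\0&0&0&5&0&2&0&1\\0&0&0&0&5&0&2&1\end{pmatrix}.$$

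Here (9) is about $3.414$ bits, whereas the lower bounds of [1] and [2] both equal $3$ bits. The northwest-corner matrix also has twelve nonzero entries, but only four of them equal $5$. Minimal support alone therefore does not make a matrix greatest.

The next result shows that the most immediate extensions of Theorem 1 are false.

*Theorem 3:*

1) Given integer capacities with $\sum_ka_k=\sum_\ell b_\ell=c$, it is NP-hard to decide whether $\mathcal T(\mathbf a,\mathbf b;c)$ has a greatest element, even if $L=2$ and $b_1=b_2$.

2) There is no greatest element for $\mathbf a=(7,7,4,4,4)$, $\mathbf b=(13,13)$, $c=26$, where two rows are exceptional. Nor is there one for $\mathbf a=(7,4,4,4)$, $\mathbf b=(13,6)$, $c=19$, where one row and one column are exceptional.

3) The set of couplings of the three uniform distributions on $4$, $5$ and $6$ points has no greatest element.

*Proof—Claim 1:* It is NP-complete to decide whether positive integers $u_1,\dots,u_n$ with sum $W$ have a subset with sum $W/2$ [4]. We may take all $u_i$ to be multiples of $4$. Put $A=3W/2+1$ and

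$$\mathbf a=(A,A,W,W,u_1,\dots,u_n),\qquad\mathbf b=(3W+1,3W+1).$$

If the subset exists, some feasible matrix has a single nonzero entry in each row. It is greatest, since $S_j$ never exceeds the sum of the $j$ largest row capacities.

Conversely, let $\mathbf Z$ be greatest. One feasible matrix gives each column an entry $A$, an entry $W$ and half of every $u_i$. Another has entries $A,A-1$ in the first column and $1,W,W,u_1,\dots,u_n$ in the second. Hence

$$S_4(\mathbf Z)\ge2A+2W,\qquad S_{n+4}(\mathbf Z)\ge c-1.\tag{10}$$

Since $u_i\le W<A$, the first inequality forces four rows of capacities $A,A,W,W$ to have a single nonzero entry each. No column can hold $2A$ or $A+2W$. Each column therefore receives $A+W$ from these rows and $W/2$ from the other $n$ rows.

Mark the $n+4$ largest entries of $\mathbf Z$. By (10) the unmarked entries total at most $1$. Every row sum exceeds $1$, so every row contains exactly one marked entry. Among the other $n$ rows, let $I$ index those whose marked entry lies in the first column. Then $|\sum_{i\in I}u_i-W/2|\le1$. Both numbers are even, so they are equal.

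*Claim 2:* The first instance is the preceding construction with $n=1$ and $u_1=4$.

In the second instance, the matrix with columns $(7,4,2,0)$ and $(0,0,2,4)$ has $S_1=7$. The matrix with columns $(1,4,4,4)$ and $(6,0,0,0)$ has $S_4=18$. A greatest element would thus have an entry $7$, necessarily in the first column, and the other three rows would contribute $6$ to that column. But $S_4\ge18$ and the marking argument put this contribution within $1$ of a multiple of $4$, a contradiction.

*Claim 3:* Scale the total to $60$, so that the plane sums in the three directions are $15$, $12$ and $10$. It is known from a cake-cutting problem that eleven nonzero entries suffice [13]. Indeed, the numbers $1,2,3,4,5,5,6,7,8,9,10$ can be grouped as

$$\begin{aligned}15&=10+5=9+6=8+7=5+4+3+2+1,\\12&=10+2=9+3=8+4=7+5=6+5+1,\\10&=9+1=8+2=7+3=6+4=5+5,\end{aligned}$$

with $10$ forming a group by itself in the last line. Place each number at the position given by its three groups. A greatest array consequently has at most eleven nonzero entries.

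Another feasible array is obtained by putting $10$ at $(i,i,i)$ for $i=1,\dots,4$ and coupling the residual margins arbitrarily. No entry can exceed $10$, so a greatest array has four entries equal to $10$, no two of them in a common plane. Remove them and sum over the third index. The result is a matrix with row sums $(5,5,5,5)$ and column sums $(2,2,2,2,12)$, up to order.

No proper nonempty set of these columns has a sum divisible by $5$. The bipartite graph of nonzero entries is therefore connected and has at least eight edges. The array then has at least twelve nonzero entries, a contradiction. □

## III. The Output-Queued Switch

We use the model of [7], with $K$ inputs and $L$ outputs. In each slot, input $k$ receives a cell with probability $\lambda_k$, and the cell is addressed to output $\ell$ with probability $r_{k\ell}$. Arrivals and addresses are independent across inputs and slots.

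The *traffic matrix* $\mathbf X$ has entries $x_{k\ell}=\lambda_kr_{k\ell}$. Its row sums are the input loads $\lambda_k$, and its column sums are the output loads $\rho_\ell$. For given positive loads, choosing a routing matrix is the same as choosing an element of $\mathcal T(\boldsymbol\lambda,\boldsymbol\rho;c)$, where $c=\sum_k\lambda_k=\sum_\ell\rho_\ell$.

The batch $\xi^\ell_t$ reaching output $\ell$ in a slot is a sum of independent Bernoulli variables with parameters $x_{1\ell},\dots,x_{K\ell}$. The backlog obeys

$$Q^\ell_{t+1}=[Q^\ell_t-1]^++\xi^\ell_{t+1}.\tag{11}$$

If $\rho_\ell<1$ it has a stationary version $Q^\ell$, whose moments are finite because the batches are bounded. Equating first moments in (11) gives $\mathbf P[Q^\ell>0]=\rho_\ell$. Equating second moments then gives the classical formula

$$\mathbb E[Q^\ell]=\rho_\ell+\frac{\rho_\ell^2-\sum_kx_{k\ell}^2}{2(1-\rho_\ell)}.$$

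Let $\bar D(\mathbf X)$ be the mean delay over all cells, including the transmission slot. When every output has the same load $\rho<1$, Little's law yields

$$\bar D(\mathbf X)=1+\frac{\rho}{2(1-\rho)}\Big(1-\frac1{L\rho^2}\sum_{k,\ell}x_{k\ell}^2\Big).\tag{12}$$

A second criterion is the effective bandwidth [6], which measures the link capacity needed for a backlog tail with exponential decay rate $s>0$. Summed over the outputs, it equals

$$B_s(\mathbf X)\equiv\sum_\ell\frac1s\log\mathbb E\big[e^{s\xi_1^\ell}\big]=\frac1s\sum_{k,\ell}\log\big(1+(e^s-1)x_{k\ell}\big).\tag{13}$$

## IV. Comparison Results and Switch-Wide Bounds

Call the switch *equiloaded* if all inputs have the same load and all outputs have the same load. Condition (H) also admits one port with a different load, such as a hot spot.

*Theorem 4:* Fix positive loads satisfying (H), and let $\mathbf X^+$ and $\mathbf X^-$ be as in Theorem 1.

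1) For every $s>0$, the matrix $\mathbf X^+$ minimizes $B_s$ and $\mathbf X^-$ maximizes it.

2) If all outputs have the same load $\rho<1$, then $\mathbf X^+$ minimizes $\bar D$ and $\mathbf X^-$ maximizes it.

3) If the switch is equiloaded with output load $\rho<1$, then

$$\min_{\mathbf X}\bar D(\mathbf X)=1+\frac{\rho}{2(1-\rho)}\Big(1-\frac1{K^2L}\sum_{i=1}^h(d_{i-1}-d_{i+1})\,d_i^2\Big).\tag{14}$$

Up to relabeling the ports, the only routing matrix attaining (14) is $\mathbf E(K,L)/L$.

*Proof:* Up to additive constants, (12) and (13) are sums of one concave function of the entries. Claims 1 and 2 thus follow from (2).

In the equiloaded case the input load is $L\rho/K$, and the traffic matrices form the set $(\rho/K)\mathcal M(K,L)$. Substituting the entries from Theorem 2 into (12) gives (14). Since $x^2$ is strictly convex, every minimizer has the same entries as $(\rho/K)\mathbf E(K,L)$. Claim 2 of Theorem 2 completes the proof. □

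We can now say exactly when the one-output optimum of [7] is attainable at all outputs of an equiloaded switch. In units of $\rho/K$, that optimum is a column with $\lfloor K/L\rfloor$ entries equal to $L$, one entry equal to $d=K\bmod L$, and zeros elsewhere. Suppose that all columns have this form and $d>0$. A row containing an entry $d$ has no room for an entry $L$, so $d$ must divide the row sum $L$. Conversely, if $d=0$ or $d$ divides $L$, then (8) shows that every column of $\mathbf E(K,L)$ has this form.

For all other switch sizes, (14) is strictly larger than the bound obtained one output at a time. Take $K=5$ and $L=8$, so that $\rho\le5/8$. Any single output can be fed from one input, and then its cells never wait. For the whole switch, however, the mean wait satisfies

$$0.19\,\frac{\rho}{2(1-\rho)}\ \le\ \bar D-1\ \le\ 0.8\,\frac{\rho}{2(1-\rho)},$$

and both bounds are attained.

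Theorem 4 concerns quantities summed over the outputs. It does not assert an increasing convex comparison at each separate queue, since the Euclidean array in general treats some outputs better than others.

## References

[1] F. Cicalese, L. Gargano, and U. Vaccaro, "Minimum-entropy couplings and their applications," *IEEE Trans. Inform. Theory*, vol. 65, 2019; arXiv:1901.07530.

[2] S. Compton, D. Katz, B. Qi, K. Greenewald, and M. Kocaoglu, "Minimum-entropy coupling approximation guarantees beyond the majorization barrier," in *Proc. AISTATS*, 2023; arXiv:2302.11838.

[3] M. M. Etkind and N. Lev, "Support of extremal doubly stochastic arrays," arXiv:2207.08116, 2022.

[4] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco: Freeman, 1979.

[5] H. Joe, "An ordering of dependence for contingency tables," *Linear Algebra Appl.*, vol. 70, pp. 89–103, 1985.

[6] F. P. Kelly, "Notes on effective bandwidths," in *Stochastic Networks: Theory and Applications*. Oxford Univ. Press, 1996, pp. 141–168.

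[7] Y. B. Kim and A. M. Makowski, "Simple optimization problems via majorization ordering," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 438–442, 1998.

[8] M. Kocaoglu, A. G. Dimakis, S. Vishwanath, and B. Hassibi, "Entropic causal inference," in *Proc. AAAI*, 2017.

[9] M. Kovačević, I. Stanojević, and V. Šenk, "On the entropy of couplings," *Inform. Comput.*, vol. 242, pp. 369–382, 2015.

[10] I. C. Lerman and Ph. Peter, "Structure maximale pour la somme des carrés d'une contingence aux marges fixées; une solution algorithmique programmée," *RAIRO Rech. Opér.*, vol. 22, pp. 83–136, 1988.

[11] M. Loukaki, "Doubly stochastic arrays with small support," arXiv:2202.00639, 2022.

[12] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*. New York: Academic, 1979.

[13] *The On-Line Encyclopedia of Integer Sequences*, sequence A265286.

[14] M. Vidyasagar, "A metric between probability distributions on finite sets of different cardinalities and applications to order reduction," *IEEE Trans. Automat. Contr.*, vol. 57, pp. 2464–2477, 2012.
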